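\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,bbm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\ind}{\mathbbm{1}}

\begin{document}

\title{\bf Computation of the multivariate Kendall's tau and its jackknife variance by nested merge sorts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Perreault's result that the $p$-variate Kendall's tau of $n$ observations and its jackknife variance can be computed in $O(n\log_2^p n)$ time.
The proof rests on one identity, which replaces two variables by a single one running through the intermediate rankings of \emph{merge sort}.
Every subproblem involves the same $n$ observations, and the base case returns its input.
The argument yields the sharper $O(n\log_2^{p-1}n)$ bound known for dominance counting, with linear memory, as well as $O(n\log_2 n)$ bounds for $p=3$ and for co-monotone data.
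\end{abstract}

\section{Introduction}\label{sec:intro}

Kendall's tau and its $p$-variate extension \citep{Joe:1990} measure association through the proportion of concordant pairs in a sample.
Estimating their variance by the jackknife requires more than this proportion: one needs the number of concordant pairs in which each observation takes part.
\citet{Perreault:2022} showed that these numbers can be obtained in $O(n\log_2^p n)$ time.
In this paper, we derive that result from two elementary properties of \emph{merge sort}.

Let $\bm X_i=(X_{is})_{s=1}^p$, $i\in\{1,\dots,n\}$, be the observations, with $n,p\geqslant2$.
As in \citet{Perreault:2022}, we assume that no variable has ties; this assumption is removed at the end of Section~\ref{sec:multi}.
For $k\in\{2,\dots,p\}$, the concordance counts $\bm c^{(k)}=(c_i^{(k)})_{i=1}^n$ of the first $k$ variables are
\[
c_i^{(k)}:=\#\{j: X_{js}<X_{is}\text{ for all }s\leqslant k\}+\#\{j: X_{js}>X_{is}\text{ for all }s\leqslant k\},
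\]
and the discordance counts are $d_i^{(k)}:=n-1-c_i^{(k)}$. Set
\begin{equation}\label{eq:tau}
h_i^{(k)}:=\frac{2^{k-1}c_i^{(k)}/(n-1)-1}{2^{k-1}-1},\qquad
\hat\tau_k:=\frac1n\sum_{i=1}^n h_i^{(k)},\qquad
\hat{\bm g}_i:=\big(h_i^{(k)}-\hat\tau_k\big)_{k=2}^p .
\end{equation}
Our targets are the vector of empirical taus $\hat{\bm\tau}_p:=(\hat\tau_k)_{k=2}^p$ and its rescaled jackknife covariance matrix with maximum lag $m\in\{0,\dots,n-1\}$,
\begin{equation}\label{eq:sigma}
\hat{\bm\Sigma}_p:=\frac4n\sum_{i,j\,:\,|i-j|\leqslant m}\hat{\bm g}_i\hat{\bm g}_j^\top ,
\end{equation}
whose diagonal consists of the variance estimates $\hat\sigma_2^2,\dots,\hat\sigma_p^2$.
Comparisons, arithmetic operations and array accesses have unit cost, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $p$.

\begin{theorem}
For each $p\geqslant2$, there is a deterministic algorithm that computes $(\bm c^{(k)})_{k=2}^p$, $\hat{\bm\tau}_p$ and $\hat{\bm\Sigma}_p$ with $O(n)$ memory, and whose runtime is
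\begin{enumerate}
\item[(i)] $O(n\log_2^{p-1}n)$ on every dataset;
\item[(ii)] $O(n\log_2^{p-2}n)$ on every dataset, if $p$ is odd;
\item[(iii)] $\Theta(n\log_2 n)$ on co-monotone data, that is, when all pairs are concordant.
\end{enumerate}
\end{theorem}

This contains the guarantees of \citet{Perreault:2022}, namely $O(n\log_2^p n)$ in general, $O(n\log_2 n)$ for $p\in\{2,3\}$, and $\Theta(n\log_2 n)$ under co-monotonicity.

The use of \emph{merge sort} for $\hat\tau_2$ is due to \citet{Knight:1966}.
Individual counts for $p=2$ were computed with search trees by \citet{Newson:2006}, and with \emph{merge sort} by \citet{Heller:2013}, \citet{Dufey:2020} and \citet{Perreault:2022}.
For general $p$, each of the two terms of $c_i^{(p)}$ is a dominance count, so the bound in (i) can also be deduced from the multidimensional divide-and-conquer method of \citet{Bentley/Shamos:1978} and \citet{Bentley:1980}.
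Related algorithms are given by \citet{Lee/Joe:2018}, \citet{Langrene/Warin:2021} and \citet{Huang:2025}, and a non-recursive one by \citet{Sroka:2023}.
Smaller exponents are possible with word-level parallelism \citep{Chan/Patrascu:2010}.
Our contribution is therefore the proof rather than the exponent.
It invokes none of these results, and its key step, identity~\eqref{eq:key} below, is to our knowledge new.

Section~\ref{sec:pair} establishes the two properties of \emph{merge sort} and illustrates them for $p=2$.
The identity and the theorem are derived in Section~\ref{sec:multi}, and the argument is compared with earlier ones in Section~\ref{sec:comparison}.
Appendix~\ref{app:alg} contains pseudocode and an example, and Appendix~\ref{app:time} the operation count.

\section{Computation of $\hat\tau_2$ and $\hat\sigma_2^2$}\label{sec:pair}

\subsection{Two properties of merge sort}\label{sec:merge}

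A \emph{ranking} is a vector $\bm a=(a_i)_{i=1}^n$ whose entries are $0,\dots,n-1$ in some order.
We say that $j$ \emph{precedes} $i$ in $\bm a$ when $a_j<a_i$, so that $i$ has exactly $a_i$ predecessors.
Let $\bm R_s$ be the ranking of the observations by their $s$th variable, and let $L:=\lceil\log_2 n\rceil$.

Given rankings $\bm a$ and $\bm b$, list the observations in the order of $\bm a$ and sort them according to $\bm b$ by bottom-up \emph{merge sort}.
Explicitly, at stage $\ell\in\{0,\dots,L\}$, the initial list is cut into consecutive blocks of length $2^\ell$ (the last may be shorter), and each block is ordered according to $\bm b$.
Let $\bm r^\ell$ be the ranking that records the position of each observation at this stage, so that
\[
\bm r^0=\bm a,\qquad \bm r^L=\bm b .
\]
The $\ell$th \emph{pass} produces $\bm r^\ell$ from $\bm r^{\ell-1}$ in $\Theta(n)$ time by merging adjacent blocks in pairs.

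Two observations are ordered as in $\bm a$ until their blocks are merged, and as in $\bm b$ from then on.
Moreover, the block about to be merged with that of $i$ lies either entirely before $i$ or entirely after $i$.
These two remarks give, for every observation $i$:
\begin{enumerate}
\item[(M1)] for each $j$, whether $j$ precedes $i$ changes at most once along $\bm r^0,\dots,\bm r^L$;
\item[(M2)] in any one pass, $i$ either gains no predecessor or loses none.
\end{enumerate}

\subsection{Jackknife variance via displacements}

Take $\bm a=\bm R_1$ and $\bm b=\bm R_2$.
By (M1), $d_i^{(2)}$ is the total number of predecessors that $i$ gains or loses during the sort.
By (M2), gains and losses cannot cancel within a pass. Hence
\[
d_i^{(2)}=\sum_{\ell=1}^L\big|r_i^\ell-r_i^{\ell-1}\big| .
\]
In words, the discordance count of an observation is the total distance it travels.
This restates the individual swap counts of \citet[Section~2.3]{Perreault:2022} in terms of the rankings alone, with no counter inside the merge.
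In this form, the argument carries over to any dimension.

\section{Computation of $\hat\tau_p$ and $\hat\sigma_p^2$}\label{sec:multi}

For rankings $\bm z_1,\dots,\bm z_k$, let $\bm f(\bm z_1,\dots,\bm z_k)$ be the vector whose $i$th entry is the number of observations that precede $i$ in all of them.
With a single ranking there is nothing to compute, since $\bm f(\bm z_1)=\bm z_1$.
The following identity removes one ranking. We write $x_+:=\max(x,0)$, applied entrywise to vectors.

\begin{lemma}
Let $\bm a,\bm b$ be rankings, with $\bm r^0,\dots,\bm r^L$ as in Section~\ref{sec:merge}, and let $\mathcal Z$ be a possibly empty list of further rankings. Then
\begin{equation}\label{eq:key}
\bm f(\mathcal Z,\bm a,\bm b)=\bm f(\mathcal Z,\bm r^0)-\sum_{\ell=1}^L\big\{\bm f(\mathcal Z,\bm r^{\ell-1})-\bm f(\mathcal Z,\bm r^\ell)\big\}_+ .
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$, and let $S_\ell$ be the set of observations that precede $i$ in $\bm r^\ell$ and in every ranking of $\mathcal Z$.
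The $i$th entries of $\bm f(\mathcal Z,\bm r^\ell)$ and $\bm f(\mathcal Z,\bm a,\bm b)$ are $|S_\ell|$ and $|S_0\cap S_L|=|S_0|-|S_0\setminus S_L|$, respectively.
By (M1), $S_0\setminus S_L$ is the disjoint union of the sets $S_{\ell-1}\setminus S_\ell$, $\ell\in\{1,\dots,L\}$.
By (M2), one of $S_{\ell-1}$ and $S_\ell$ contains the other, so $|S_{\ell-1}\setminus S_\ell|=(|S_{\ell-1}|-|S_\ell|)_+$.
\end{proof}

Thus one \emph{merge sort} turns an evaluation of $\bm f$ on $k$ rankings into $L+1$ evaluations on $k-1$ rankings.
Applying \eqref{eq:key} recursively (Algorithm~\ref{alg:count}) therefore evaluates $\bm f$ on $k$ rankings in $O\{n(L+1)^{k-1}\}$ time.
A pass that moves no observation contributes zero to \eqref{eq:key}, and the algorithm skips the corresponding evaluation.
When the $k\geqslant2$ rankings are equal, every pass is of this kind and the time drops to $\Theta(nL)$.
Appendix~\ref{app:time} spells out these counts and the $O(n)$ memory bound.

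\begin{proof}[Proof of the theorem]
Compute $\bm R_1,\dots,\bm R_p$ by sorting, in $O(n\log_2 n)$ time, and let $\bar{\bm R}_s:=n-1-\bm R_s$ be the reversed rankings.
By definition,
\begin{equation}\label{eq:c}
\bm c^{(k)}=\bm f(\bm R_1,\dots,\bm R_k)+\bm f(\bar{\bm R}_1,\dots,\bar{\bm R}_k),
\end{equation}
so $\bm c^{(k)}$ costs $O(n\log_2^{k-1}n)$ operations.
Given the counts, the quantities in \eqref{eq:tau} cost $O(n)$ operations.
So does \eqref{eq:sigma}, whatever the value of $m$, because the partial sums $\bm G_t:=\sum_{j=1}^t\hat{\bm g}_j$, with $\bm G_0=\bm 0$, give
\[
\hat{\bm\Sigma}_p=\frac4n\sum_{i=1}^n\hat{\bm g}_i\big(\bm G_{\min(i+m,n)}-\bm G_{\max(i-m-1,0)}\big)^\top .
\]
This proves (i).

For odd $k$, we save a further logarithm by the cancellation behind the relations of \citet{Nelsen:1996} and \citet{Genest:2011}.
For $j\neq i$, let $u_s:=\ind(X_{js}<X_{is})$.
The contribution of $j$ to $c_i^{(k)}$ is $\prod_{s=1}^k u_s+\prod_{s=1}^k(1-u_s)$, in which the terms of degree $k$ cancel.
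Summing over $j\ne i$ gives
\begin{equation}\label{eq:odd}
\bm c^{(k)}=n-1+\sum_{\emptyset\neq I\subsetneq\{1,\dots,k\}}(-1)^{|I|}\bm f\big((\bm R_s)_{s\in I}\big),
\end{equation}
which costs $O(n\log_2^{k-2}n)$ operations.
Using \eqref{eq:odd} in place of \eqref{eq:c} for odd $k$ proves (ii).

Finally, for co-monotone data, $\bm R_1=\dots=\bm R_p$.
Each evaluation of $\bm f$ in \eqref{eq:c} and \eqref{eq:odd} then involves equal rankings, which proves (iii).
\end{proof}

The theorem also holds for data with ties, with $c_i^{(k)}$ still defined by strict inequalities.
To form $\bm R_1$, break ties by decreasing values of the second variable, and any remaining ties arbitrarily.
To form $\bm R_s$ for $s\geqslant2$, break ties by decreasing values of $\bm R_1$.
A pair tied in some variable $s\in\{2,\dots,k\}$ is then ordered oppositely by $\bm R_1$ and $\bm R_s$.
A pair tied in the first variable but not the second is ordered oppositely by $\bm R_1$ and $\bm R_2$.
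Pairs with a tie among the first $k$ variables are thus discordant in rank, and the other pairs are unaffected, so the ranks have the same counts $\bm c^{(k)}$ as the data.

\section{Comparison with earlier methods}\label{sec:comparison}

The proof of \citet{Perreault:2022} uses two recursive procedures, one for pairs within a set and one for pairs between two sets.
Its split points are optimised, so the sizes of the subproblems depend on the data.
The runtime is bounded by an extremal argument on these sizes, followed by repeated use of the Master Theorem on coupled recurrences.

The method of \citet{Bentley:1980} avoids the extremal argument by splitting at medians.
It still passes to a more general problem, in which one set of points is counted on behalf of another.
It also needs a dedicated low-dimensional routine and the solution of a recurrence in both sample size and dimension, $T(n,k)=2T(n/2,k)+T(n,k-1)+O(n)$.
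\citet[Section~2.2]{Langrene/Warin:2021} give a complete description.

\citet{Sroka:2023} dispense with the recurrence by comparing ranks at their first differing binary digit.
They expand each data point and each query point into tuples of binary prefixes, sort the tuples, accumulate within groups, and regroup the results by point of origin.
Their sequential version takes $O(n\log_2^p n)$ time and stores $O(n\log_2^{p-1}n)$ tuples.

Our argument shares with all three the idea of handling a pair at the scale at which it is separated.
The difference is that, by (M2), the pairs handled at a given scale never have to be isolated: their number is the difference of two counts over the whole sample.
The problem therefore reduces to \emph{itself}, on the same observations, and the induction is on the dimension alone.
There is no two-set problem, no expansion of the data, no separate routine for the base case, and no recurrence in $n$.

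The gain is in the proof and the description of the algorithm, and we make no claim about speed in finite samples.
In particular, the leading term of Bentley's recurrence carries a factor $1/(p-1)!$ \citep[see][Section~3]{Cheung:2010} that our bound does not have.

\appendix
\counterwithin{algorithm}{section}
\counterwithin{figure}{section}

\section{Algorithm}\label{app:alg}

Algorithm~\ref{alg:count} is identity~\eqref{eq:key} with $\mathcal Z=(\bm z_1,\dots,\bm z_{k-2})$, $\bm a=\bm z_{k-1}$ and $\bm b=\bm z_k$.
Its only subroutine, $\textsc{Pass}(\bm r,\bm b,\ell)$, is an ordinary pass of \emph{merge sort}.
It lists the observations in the order of $\bm r$, merges consecutive pairs of blocks of length $2^{\ell-1}$ according to $\bm b$, and returns the new positions. The last block may be shorter, and is left unchanged if it has no partner.

\begin{algorithm}[H]
\caption{Nested \emph{merge sort} algorithm for computing $\bm f(\bm z_1,\dots,\bm z_k)$.}\label{alg:count}
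\begin{algorithmic}[1]
\Require $\bm z_1,\dots,\bm z_k$: rankings of length $n$.
\Procedure{Count}{$\bm z_1,\dots,\bm z_k$}
  \If{$k=1$} \Return $\bm z_1$
  \EndIf
  \State $\bm r\gets\bm z_{k-1}$;\quad $\bm u\gets\textsc{Count}(\bm z_1,\dots,\bm z_{k-2},\bm r)$;\quad $\bm w\gets\bm u$
  \For{$\ell=1,\dots,L$}
    \State $\bm r'\gets\textsc{Pass}(\bm r,\bm z_k,\ell)$ \Comment{$\bm r=\bm r^{\ell-1}$, $\bm r'=\bm r^\ell$, $\bm u=\bm f(\mathcal Z,\bm r^{\ell-1})$}
    \If{$\bm r'\neq\bm r$}
      \State $\bm v\gets\textsc{Count}(\bm z_1,\dots,\bm z_{k-2},\bm r')$
      \State $\bm w\gets\bm w-(\bm u-\bm v)_+$;\quad $\bm u\gets\bm v$;\quad $\bm r\gets\bm r'$
    \EndIf
  \EndFor
  \State \Return $\bm w$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{figure}[H]
\centering
$\begin{array}{c|c|c|c}
\ell & \bm r^\ell & \bm f(\bm z,\bm r^\ell) & \{\bm f(\bm z,\bm r^{\ell-1})-\bm f(\bm z,\bm r^\ell)\}_+\\
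\hline
0 & (0,1,2,3) & (0,0,2,3) & \\
1 & (1,0,3,2) & (1,0,2,2) & (0,0,0,1)\\
2 & (2,0,3,1) & (1,0,2,1) & (0,0,0,1)
\end{array}$
\caption{Identity~\eqref{eq:key} for $\bm z=(1,0,2,3)$, $\bm a=(0,1,2,3)$ and $\bm b=(2,0,3,1)$.
Subtracting the vectors in the last column from $(0,0,2,3)$ gives $\bm f(\bm z,\bm a,\bm b)=(0,0,2,1)$.
The predecessor gained by the first observation in the first pass is ignored.}
\end{figure}

\section{Runtime analysis}\label{app:time}

Consider Algorithm~\ref{alg:count} on $k\leqslant p$ rankings.
At most $k$ calls are active at any time, and each holds a bounded number of vectors of length $n$, so the memory used is $O(n)$.

\emph{Co-monotonicity.}
If $\bm a=\bm b$, then $\bm r^\ell=\bm a$ for every $\ell$.
A call on $k\geqslant2$ equal rankings therefore performs $L$ passes and makes a single recursive call, on $k-1$ equal rankings.
There are $(k-1)L$ passes in all, and the runtime is $\Theta(n\log_2 n)$.

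\emph{General case.}
Let $T_k$ be the worst-case runtime on $k$ rankings of length $n$.
There is a constant $C$ such that $T_1\leqslant Cn$ and $T_k\leqslant(L+1)(T_{k-1}+Cn)$ for $k\in\{2,\dots,p\}$.
By induction on $k$,
\[
T_k\leqslant Ckn(L+1)^{k-1}=O(n\log_2^{k-1}n).
\]

\end{document}
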